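\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf When Can the Returns to Schooling Be Traced Along Every Path? Prerequisites, Policies and the Limits of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each educational transition requires the one before it, natural mediation effects collapse into effects of ordinary interventions and can be identified without cross-world assumptions. I ask whether such a collapse is the only route to identification, and which systems of prerequisites produce it. Assume sequential ignorability, with any number of stages, any intermediate confounders and any pattern of structural zeros. Let $w$ be the width of the sharp bounds on the mean of a nested counterfactual in $[0,1]$, and let $\delta$ be the worst-case share of individuals whose counterfactual trajectory is missed by the best dynamic policy. I prove that $\kappa\delta\le w\le2\delta$, where $\kappa$ is an observable measure of the outcome's residual spread. Neither constant can be improved. Similar inequalities hold for path-specific contrasts and, with discrete data, for all cross-world events. I then show that a system of prerequisites admits an identified decomposition along all $2^K$ paths if and only if dropping out is final. That decomposition is unique. It differs from the monotonic decomposition of Opacic (2025), which can assign an effect to a path that affects no one.
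\end{abstract}

\noindent\textit{Keywords:} causal inference, mediation, partial identification, structural zeros, education

\section{Introduction}

Schooling is organized by prerequisites. A diploma opens the door to college, college to a degree, and a degree to graduate study. Part of the payoff to each stage therefore comes from the stages it makes possible \citep{Heckman2018}. Dividing the payoff among these routes is a problem of causal mediation, and ordinarily a difficult one. Path-specific effects combine potential outcomes from incompatible worlds. Their identification usually rests on cross-world independence, and with causally ordered mediators even that assumption leaves some paths unidentified \citep{Avin2005,Daniel2015,Zhou2022b}.

\citet{Opacic2025}, extending the single-mediator analysis of \citet{Zhou2022a}, observed that prerequisites can remove the difficulty. If nobody attends college without finishing high school, then $M(0)=0$, and the cross-world outcome $Y(1,M(0))$ is simply $Y(1,0)$. Sequential ignorability then suffices for identification, even with intermediate confounders. Opacic calls this restriction \emph{monotonicity} and develops a decomposition for a ladder of $K$ monotonic transitions.

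Actual school systems, however, are not ladders. They contain parallel tracks and optional steps, and some students get around the rules: in Opacic's own sample, between 1\% and 7\% of those who make a transition are not recorded as having made the previous one. This raises a converse question. Can a pattern of structural zeros identify a cross-world quantity \emph{without} turning it into the outcome of an intervention? Can it at least make the bounds narrow? And which systems, besides the ladder, allow every path to be identified?

In this article, I answer these questions with three results. First, I show that the width of the sharp bounds on a nested counterfactual mean is comparable to the share of individuals for whom the best dynamic policy fails to reproduce the counterfactual. The constants do not depend on the number of stages, the number of options, or the covariates. The closest earlier result is due to \citet{Shpitser2016}, who prove that the response to an edge intervention is not identified in the single-world model unless it can be written as the response to a node intervention. Links between identification and experimental feasibility are also central to \citet{Robins2010} and \citet{Raghavan2025,Raghavan2026}. Graphical non-identification results assert that identification fails at \emph{some} observed law. They leave open what happens at a given law, such as one with structural zeros, and they do not measure the size of the failure. Conversely, work on bounds \citep{Robins2010,Miles2017,Levis2026,Shahn2026} computes the identified sets of particular estimands. To my knowledge, no earlier result shows that narrow bounds on an arbitrary cross-world quantity force the existence of a policy that nearly reproduces it.

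Second, I characterize the systems of prerequisites in which the average treatment effect (ATE) has an identified decomposition along all $2^K$ paths. They are exactly those in which a person who declines an available transition is offered no further one. Parallel tracks are allowed, but optional steps are not. With binary transitions, Opacic's monotonicity is thus necessary as well as sufficient.

Finally, I find the decomposition itself. It agrees with Opacic's on the direct effect and on the total indirect effect, but it divides the indirect effect differently when $K\ge2$.

Section \ref{sec:setup} begins with a single intermediate transition and then introduces the general model. Section \ref{sec:width} relates bounds to policies, Section \ref{sec:prereq} turns to systems of prerequisites, and Section \ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

\section{Nested Counterfactuals and Policies}\label{sec:setup}

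\subsection{A Single Intermediate Transition}\label{sec:single}

Let $A$ indicate high school completion and $M$ college attendance. Suppose that monotonicity fails slightly, so that a share $p\le1/2$ of individuals would attend college without a diploma. Suppose also that there are no covariates and that $Y$ is binary with mean $1/2$ in every cell of $(A,M)$. The sharp bounds of \citet{Robins2010} are then
\[
\tfrac12-p\;\le\;\E[Y(1,M(0))]\;\le\;\tfrac12+p .
\]
Now consider the policy that gives everyone a diploma and sends no one to college. It produces the history $(1,M(0))$ for all but a share $p$ of individuals. The width of the bounds is twice this share.

It is no surprise that a good policy yields narrow bounds. The question is whether, with many stages and many confounders, bounds can be narrow for some other reason.

\subsection{The General Case}

Write $M_0\equiv A$ and $Z_0\equiv X$. The observed data $(Z_0,M_0,\dots,Z_K,M_K,Y)$ have law $P$. Each transition $M_k$ takes finitely many values, each $Z_k$ is a vector of covariates, and $Y\in[0,1]$. Overbars start at stage $0$, so that $\overline M_k=(M_0,\dots,M_k)$.

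A \emph{history} of length $k$ is a sequence $h=(m_0,\dots,m_{k-1})$. The \emph{feasible} histories form an arbitrary tree, rooted at the empty history, whose leaves $\ell$ have length $K+1$. Structural zeros are the branches missing from this tree. Each feasible history carries a potential value
\[
V(h)=\big(Z_k(h),M_k(h)\big)\quad\text{if $h$ has length $k\le K$},\qquad V(\ell)=Y(\ell),
\]
where $(h,M_k(h))$ is feasible. As in \citet{Opacic2025}, intermediate confounders are not intervened on, and potential values are undefined at infeasible histories. I call the collection of all $V(h)$ an individual's \emph{array}. The \emph{record} $R(h)$ lists $V(g)$ for the proper prefixes $g$ of $h$. It is what one would have seen on steering the individual to $h$.

I make the following three assumptions.

\begin{assumption}\label{as:cons}
Consistency: $(Z_k,M_k)=V(\overline M_{k-1})$ for each $k$, and $Y=Y(\overline M_K)$.
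\end{assumption}

\begin{assumption}\label{as:si}
Sequential ignorability: for each leaf $\ell$ and each $k\le K$,
\[
\big(V(\ell_{\le k}),\dots,V(\ell_{\le K})\big)\indep M_k\mid \overline Z_k,\ \overline M_{k-1}=\ell_{<k}.
\]
\end{assumption}

\begin{assumption}\label{as:pos}
Positivity: $P(M_k=m\mid\overline Z_k,\overline M_{k-1}=h)>0$ almost surely whenever $(h,m)$ is feasible.
\end{assumption}

Assumption \ref{as:si} involves one world at a time. It is stated in the joint form customary for dynamic policies \citep{Robins1986,Richardson2013}. A weaker form can only widen the bounds, so the lower bounds on width given below would continue to hold.

Fix $P$, and let $\cQ$ be the set of laws of the array that satisfy these assumptions and generate $P$. The following is a form of the extended g-formula \citep{Richardson2013}.

\begin{lem}\label{lem:g}
A law $Q$ belongs to $\cQ$ if and only if, for every feasible $h$ of length $k$, the law of $V(h)$ given $R(h)$ is the observed law of $(Z_k,M_k)$ given $\overline Z_{k-1}$ and $\overline M_{k-1}=h$, evaluated at the covariates in $R(h)$. At a leaf, $Y$ replaces $(Z_k,M_k)$.
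\end{lem}

In words, the data determine the law of $(R(\ell),Y(\ell))$ for each leaf and impose no other restriction. In particular, $\cQ$ is convex. It contains the law $Q^*$ obtained by drawing each $V(h)$ from the conditional law above, with fresh randomness at every node.

\subsection{Trajectories and Policies}

A \emph{trajectory} $\sigma$ is any measurable rule that selects a leaf from the non-outcome part of the array. Examples are $(1,M_1(0))$ and $(1,M_1(0),M_2(0,M_1(1)))$. Every nested counterfactual in the transitions is of the form $Y(\sigma)$. The width of the sharp bounds on its mean is
\[
w(\sigma)=\sup_{Q\in\cQ}\E_Q[Y(\sigma)]-\inf_{Q\in\cQ}\E_Q[Y(\sigma)].
\]

A \emph{policy} steers an individual down the tree. At $h$, it chooses the next transition as a function of $R(h)$, $V(h)$ and a uniform random number $U$ that is independent of the array. It may therefore use the choices that the individual was about to make, as in \citet{Richardson2013} and \citet{Diaz2026}. I write $d$ both for the policy and for the leaf it reaches. Since the event $\{d=\ell\}$ is determined by $(R(\ell),U)$, the law of $(d,R(d),Y(d),U)$ is the same under every $Q\in\cQ$. Define the \emph{mismatch} of a trajectory as
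\[
\delta(\sigma)=\inf_d\ \sup_{Q\in\cQ}\ Q(\sigma\ne d).
\]
A small mismatch means that one experiment reproduces the counterfactual person by person for most of the population, whatever the dependence across worlds.

\section{Bounds Are Narrow Only Near a Policy}\label{sec:width}

If $Y$ is constant, every counterfactual mean is identified, so a converse must involve the spread of $Y$. Let $\kappa\in[0,1]$ be the largest number such that
\[
2\,\E\Big[\,\big|Y-\operatorname{median}(Y\mid\overline Z_K,\overline M_K)\big|\ \Big|\ \overline Z_K,\overline M_K\Big]\ge\kappa\quad\text{almost surely.}
\]
For a binary outcome whose conditional mean lies in $[c,1-c]$, we have $\kappa\ge2c$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:cons}--\ref{as:pos}, every trajectory $\sigma$ satisfies
\[
\kappa\,\delta(\sigma)\;\le\;w(\sigma)\;\le\;2\,\delta(\sigma).
\]
Neither numerical constant can be improved. If $\kappa>0$, there is a policy $d$ with $Q(\sigma\ne d)\le w(\sigma)/\kappa$ for all $Q\in\cQ$. In that case, $\E[Y(\sigma)]$ is identified if and only if some policy equals $\sigma$ almost surely under every $Q\in\cQ$.
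\end{theorem}

Thus the mechanism behind Opacic's result is the only one available, even approximately. Note also that $\delta$ does not involve the outcome. Narrow bounds for one noisy outcome therefore imply narrow bounds for every other bounded outcome that satisfies the assumptions.

The lower bound has two steps. First, if the record at $\ell$ does not reveal whether $\sigma=\ell$, then $Y(\ell)$ can be made high or low on that event without changing the data. Narrow bounds therefore give each leaf a score, computed from its own record, that predicts whether it is selected. Second, these scores must be turned into a policy. The obstacle is that a score is seen only on arrival, after the other branches have been given up, and a stage-by-stage argument would accumulate error. The proof avoids this by comparing the policy with the most positively dependent law in $\cQ$, using a coupling that \citet{Shahn2026} employs to bound the value of oracle strategies.

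A path-specific effect is a difference of two nested means, and unidentified parts may cancel. The next result shows that this can happen only in the obvious way. Say that a pair of policies $(d_1,d_0)$, which may share $U$, \emph{reproduces} $(\sigma_1,\sigma_0)$ for an individual if either $(d_1,d_0)=(\sigma_1,\sigma_0)$, or $d_1=d_0$ and $\sigma_1=\sigma_0$. In both cases the individual effects agree. Let $\delta(\sigma_1,\sigma_0)$ be the infimum over pairs of the worst-case probability of failure, and let $w(\sigma_1,\sigma_0)$ be the width of the sharp bounds on $\E[Y(\sigma_1)-Y(\sigma_0)]$.

\begin{theorem}\label{thm:contrast}
Under Assumptions \ref{as:cons}--\ref{as:pos}, any two trajectories satisfy
\[
\frac{\kappa}{6}\,\delta(\sigma_1,\sigma_0)\;\le\;w(\sigma_1,\sigma_0)\;\le\;4\,\delta(\sigma_1,\sigma_0).
\]
\end{theorem}

Researchers also ask about shares, such as the share of people who lose earnings by attending college without completing it. Let $G$ be any $\{0,1\}$-valued function of the whole array, and let $w(G)$ be the width of the sharp bounds on $\E[G]$. A \emph{test} runs a policy $d$ and then announces a guess $\widehat G\in\{0,1\}$ based on $(d,R(d),Y(d),U)$. Put $\delta(G)=\inf\sup_{Q\in\cQ}Q(G\ne\widehat G)$, with the infimum over tests.

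\begin{theorem}\label{thm:event}
Suppose that Assumptions \ref{as:cons}--\ref{as:pos} hold and that all variables take finitely many values. Then every $G$ satisfies
\[
\tfrac13\,\delta(G)\;\le\;w(G)\;\le\;2\,\delta(G).
\]
\end{theorem}

No condition on the outcome is needed here. The size of a counterfactual group can be bounded to within an interval of length $\varepsilon$ only if one experiment can classify its members with error at most $3\varepsilon$. With one stage, the exact case $w=0$ reflects the link between identification and additivity in potential outcomes \citep[see][]{Koch2026}. The approximate statement is in the spirit of \citet{Friedgut2002}, who show that a nearly additive Boolean function nearly depends on one coordinate. Here the coordinate is replaced by an adaptively chosen branch of a tree, and the conclusion holds under all couplings at once.

\section{Systems of Prerequisites}\label{sec:prereq}

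\subsection{Which Systems Identify Every Path?}

Let $A\in\{0,1\}$ and $M_k\in\{0,1,\dots,H_k\}$ with $H_k\ge1$. The value $0$ means that the transition is not made, and the other values are alternative ways of making it. Transition $k$ is \emph{open} after a nonempty set $\cE_k$ of feasible histories of length $k$, and transition $0$ is always open. All values are feasible when a transition is open, and only $0$ is feasible otherwise.

Write $h\le h'$ if each entry of $h$ is either $0$ or equal to the corresponding entry of $h'$. The sets $\cE_k$ form a \emph{system of prerequisites} if additional credentials never close a door:
\[
h\in\cE_k,\quad h\le h',\quad h'\text{ feasible}\quad\Longrightarrow\quad h'\in\cE_k .
\]
This covers requirements built from ``and'' and ``or'', as well as mediators with no requirements. A history contains a \emph{refusal} if it has a $0$ at a transition that was open. I say that \emph{dropping out is final} if no history containing a refusal belongs to any $\cE_k$. With binary transitions this forces $\cE_k=\{(1,\dots,1)\}$, which is Opacic's monotonicity.

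A path from $A$ to $Y$ is a subset $s$ of $[K]=\{1,\dots,K\}$, listing the mediators it visits. For a family $\Pi$ of subsets of $[k]$, the trajectory that has $A=1$ along the paths in $\Pi$, and $A=0$ along the others, is defined by $\sigma_0[\Pi]=\I(\emptyset\in\Pi)$ and
\begin{equation}\label{eq:nest}
\sigma_k[\Pi]=\Big(\sigma_{k-1}[\Pi^-],\ M_k\big(\sigma_{k-1}[\Pi^+]\big)\Big),
\end{equation}
where $\Pi^-=\{s\in\Pi:k\notin s\}$ and $\Pi^+=\{s\setminus\{k\}:k\in s\in\Pi\}$. I write $\sigma[\Pi]$ for $\sigma_K[\Pi]$. The family $\Pi$ is \emph{well defined} if, for every array, all histories produced in this recursion are feasible. This is the convention under which Opacic excludes $Y(0,M(1))$.

Following \citet{Daniel2015}, a complete decomposition of the ATE switches on the $2^K$ paths one at a time. The effect $\lambda_s$ of path $s$ is the change in $\E[Y(\sigma[\Pi])]$ when $s$ is added to $\Pi$. An ordering of the paths is \emph{admissible} if every family it passes through is well defined.\footnote{Admissibility is part of the statement of Theorem \ref{thm:class}. If one instead sets $M_k=0$ at infeasible histories, paths can be switched on while $M_k$ is closed. Their joint effect is then credited to whichever path opens it, which amounts to relabeling the coarser decomposition of Section \ref{sec:near}.}

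Let $N$ be the individual's natural trajectory under treatment, so that $N_0=1$ and $N_k=M_k(N_{<k})$. Let $N^{(k)}$ be its \emph{truncation}, which keeps entries $0,\dots,k$ and has zeros afterwards, with $N^{(-1)}=(0,\dots,0)$. Finally, let $S_k=\{j\in[k]:N_j\ne0\}$.

\begin{theorem}\label{thm:class}
Consider a system of prerequisites under Assumptions \ref{as:cons}--\ref{as:pos}.
\begin{enumerate}
\item[(i)] If dropping out is final, admissible orderings exist. In each of them all $2^K$ effects are identified, and they do not depend on the ordering:
\begin{equation}\label{eq:lambda}
\lambda_s=\E\Big[\I(S_k=s)\big\{Y(N^{(k)})-Y(N^{(k-1)})\big\}\Big],\qquad k=\max(s\cup\{0\}).
\end{equation}
\item[(ii)] If dropping out is not final, then at every $P$ with $\kappa>0$, every admissible ordering contains an unidentified effect. Moreover, there is a $P$ with a single binary intermediate confounder at which this remains true under a nonparametric structural equation model with independent errors.
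\end{enumerate}
\end{theorem}

For example, suppose that graduates choose among work, a two-year college and a four-year college, and that each type of college leads to its own sequence of further stages. Then every path is identified. Suppose instead that two-year attendance and four-year attendance are successive mediators, and that one can enter a four-year college with or without the first step. Then no complete decomposition is identified.

The condition that credentials never close a door cannot be dropped from (ii). Let college ($M_1$) require a diploma, and let an apprenticeship ($M_2$) be open only to graduates who do not attend college. The ordering $\emptyset,\{2\},\{1,2\},\{1\}$ is admissible, and each of its trajectories is a policy. In particular, $(1,0,M_2(1,M_1(1)))$ results from closing college and offering apprenticeships only to those who would not have enrolled. Theorem \ref{thm:main} still decides such cases, and this one shows why policies must be allowed to use natural choices.

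\subsection{A Comparison with the Monotonic Decomposition}

Consider the binary ladder. Write $T_j=M_j(1,\dots,1)$, and let $D_k$ be the individual's return to making transition $k$ and no later one, relative to stopping just before it. By \eqref{eq:lambda}, only the paths $A\to M_1\to\dots\to M_k\to Y$ carry an effect, and
\[
\lambda_{[k]}=\E[T_1\cdots T_kD_k].
\]
This is the mean of a term in the individual continuation value of \citet{Heckman2018}. It is the difference between successive values of
\[
\E[Y(N^{(k)})]=\E\left[\frac{AY}{e_0}\left\{1-M_k+\frac{M_k(1-M_{k+1})}{1-e_{k+1}}\right\}\right],
\]
where $e_j=P(M_j=1\mid\overline Z_j,\overline M_{j-1})$ and $M_{K+1}=e_{K+1}=0$. This is the usual weighting formula for the policy that sets $A=1$ and closes transition $k+1$. It uses two propensity scores however long the ladder is.

The components $\theta_k$ of \citet{Opacic2025} form a valid decomposition of the ATE, and $\theta_0=\lambda_\emptyset$. However, they multiply population averages of the $T_j$, whereas a path involves their product within each person. For $K=2$, Opacic's definitions give $\theta_2=\E[T_1]\,\E[T_2D_2]$. Since both decompositions sum to the ATE,
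\[
\theta_1-\lambda_{[1]}=\lambda_{[2]}-\theta_2=\operatorname{cov}(T_1,T_2D_2).
\]
To illustrate, let $X$ divide the population in half. Let $T_1$ and $T_2$ be independent given $X$, each with mean $0.9$ in one half and $0.1$ in the other. Suppose that only the degree pays, so that $D_1=0$ and $D_2=1$ for everyone. Then $(\lambda_{[1]},\lambda_{[2]})=(0,0.41)$, while $(\theta_1,\theta_2)=(0.16,0.25)$. About 39\% of the indirect effect is assigned to attendance without completion, which changes no one's earnings. Hence $\theta_1$ fails the path-specific version of the sharp null criterion of \citet{Miles2023}. Opacic's finding that the return to high school is mostly direct is unaffected.

\subsection{When Monotonicity Nearly Holds}\label{sec:near}

Suppose now that every history is feasible, although some may be rare. Group the paths by their last mediator, and switch the groups on in order. The resulting decomposition has $K+1$ terms and, on a ladder, would reduce to the $\lambda_{[k]}$. Its trajectories are $\sigma^{(k)}=(N_{\le k},N'_{>k})$, where $N'$ is the natural trajectory under $A=0$.

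\begin{prop}\label{prop:near}
For $0\le k<K$,
\[
\delta(\sigma^{(k)})=1-\E\Big[\max_{m}P\big((M_{k+1},\dots,M_K)=m\mid X,A=0\big)\Big].
\]
\end{prop}

If the most common choice among non-completers at each $X$ is to make no transition after stage $k$, this is the covariate-standardized share who make one. By Theorem \ref{thm:main}, that share determines the width of the bounds up to a factor between $\kappa$ and $2$. Violations among high school graduates, such as entering graduate school without a recorded BA, do not appear. They obstruct the separation of paths with a common last mediator, but they cost nothing for this coarser decomposition.

\section{Conclusion}\label{sec:conclusion}

Under sequential ignorability, and for an outcome with residual variation, a cross-world mean can be learned from data to the extent that a policy can reproduce it. Among systems of prerequisites, this happens along every path precisely when dropping out is final.

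Several questions remain. First, I do not know the best constants in Theorems \ref{thm:contrast} and \ref{thm:event}. Second, the model allows every variable to depend on the entire past, and the proofs do not cover exclusion restrictions. Finally, the results concern population quantities. Estimating the best matching policy, and measuring the gap between $\theta_k$ and $\lambda_{[k]}$ in survey data, are natural next steps.

\newpage
\appendix
\section*{Supplementary Material}

\section{The set of compatible laws (Lemma \ref{lem:g})}

Let $Q\in\cQ$ and fix a leaf $\ell$. Put $W_k=(V(\ell_{<k}),\dots,V(\ell))$. I show by backward induction that, given $\overline Z_{k-1}$ and $\overline M_{k-1}=\ell_{<k}$, the law of $W_k$ is the product of the stated conditional laws. For $k=K+1$ this is consistency. For $k\le K$, consistency gives $V(\ell_{<k})=(Z_k,M_k)$ on the conditioning event. By ignorability, the law of $W_{k+1}$ given this pair as well does not depend on $M_k$. By positivity, it equals the law at $M_k=\ell_k$, which the induction hypothesis supplies. The case $k=0$ is the claim.

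Conversely, under the stated conditional laws, later values along $\ell$ depend on the record only through its covariates. This gives Assumption \ref{as:si}, and following the natural choices generates $P$. \qed

Positivity also makes the law of the covariates in $R(h)$ absolutely continuous with respect to their observed law given $\overline M_{k-1}=h$. The conditional laws are therefore defined almost surely, and the inequality defining $\kappa$ holds for $Y(\ell)$ given $R(\ell)$.

\section{Width and mismatch (Theorems \ref{thm:main} and \ref{thm:contrast})}

A \emph{score} is a family $b=(b_\ell)$ in which $b_\ell\in[0,1]$ is a function of $R(\ell)$. Let $\cS$ be a set of leaves determined by the non-outcome part of the array, and define
\[
L(Q,\cS,b)=\E_Q\sum_\ell\big|\I(\ell\in\cS)-b_\ell\big| .
\]

\subsection{From narrow bounds to scores}

\begin{lem}\label{lem:score}
Let $\cS^+$ and $\cS^-$ be disjoint sets of this kind, and put $c_\ell=\I(\ell\in\cS^+)-\I(\ell\in\cS^-)$. Let $w$ be the width of the sharp bounds on $\E\sum_\ell c_\ell Y(\ell)$. If $\kappa>0$, there are scores $b^+,b^-$ such that
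\[
L(Q,\cS^+,b^+)+L(Q,\cS^-,b^-)\le w/\kappa\qquad\text{for all }Q\in\cQ .
\]
\end{lem}

\begin{proof}
Fix $Q\in\cQ$. Let $p_\ell^\pm=Q(\ell\in\cS^\pm\mid R(\ell))$, and let $q_\ell$ be the quantile function of $Y(\ell)$ given $R(\ell)$. Keep the non-outcome variables. For each leaf, draw $U_\ell$ uniformly from $(0,p_\ell^-)$, $(p_\ell^-,1-p_\ell^+)$ or $(1-p_\ell^+,1)$, according as $c_\ell$ is $-1$, $0$ or $1$. Given $R(\ell)$, the variable $U_\ell$ is uniform on $(0,1)$.

By Lemma \ref{lem:g}, setting $Y(\ell)=q_\ell(U_\ell)$ for all $\ell$ gives a law in $\cQ$, and so does setting $Y(\ell)=q_\ell(1-U_\ell)$ for all $\ell$. The two values of the target differ by
\[
\sum_\ell\E\big[\gamma_\ell(p_\ell^+)+\gamma_\ell(p_\ell^-)\big],\qquad \gamma_\ell(p)=\int_0^p\{q_\ell(1-u)-q_\ell(u)\}\,du .
\]
The function $\gamma_\ell$ is concave and vanishes at $0$ and $1$. Its value at $1/2$ is the mean absolute deviation about the median, which is at least $\kappa/2$. Hence $\gamma_\ell(p)\ge\kappa\min(p,1-p)$. Moreover,
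\[
L(Q,\cS^\pm,b)=\sum_\ell\E\big[p_\ell^\pm(1-b_\ell)+(1-p_\ell^\pm)b_\ell\big],
\]
whose minimum over scores is $\sum_\ell\E\min(p_\ell^\pm,1-p_\ell^\pm)$. It follows that
\[
\sup_{Q\in\cQ}\ \min_{b^+,b^-}\ \big\{L(Q,\cS^+,b^+)+L(Q,\cS^-,b^-)\big\}\le w/\kappa .
\]

The minimax theorem of \citet{Fan1953} allows the supremum and minimum to be exchanged when the minimizing variable ranges over a compact convex set, the maximizing variable ranges over a convex set, and the objective is affine in each and continuous in the former. The law of $R(\ell)$ does not depend on $Q$, so the scores form a fixed weak-$*$ compact convex subset of a finite product of $L^\infty$ spaces. The objective is affine and weak-$*$ continuous in the scores, and it is affine in $Q$ by its definition. The exchange proves the lemma.
\end{proof}

\subsection{From scores to a policy}

The law $Q^\circ$ in the next lemma is the recursive comonotone coupling of \citet[Section 4]{Shahn2026}. I include the construction for completeness.

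\begin{lem}\label{lem:round}
Let $b$ be a score, and put $\cB=\{\ell:b_\ell>U\}$. There are a policy $d$ and a law $Q^\circ\in\cQ$ such that
\[
Q\big(\cB\not\subseteq\{d\}\big)\le\E_{Q^\circ}\Big[\sum_\ell b_\ell-\max_\ell b_\ell\Big]\qquad\text{for all }Q\in\cQ .
\]
\end{lem}

\begin{proof}
Using the conditional laws of Lemma \ref{lem:g}, define functions of $R(h)$ by
\[
v_\ell(t)=\I(b_\ell>t),\qquad v_h(t)=\E\Big[\max_m v_{(h,m)}(t)\ \Big|\ R(h)\Big].
\]
At $h$, let $d$ choose the first $m$ that maximizes $v_{(h,m)}(U)$. This is a policy, because the record at $(h,m)$ is $(R(h),V(h))$. Backward induction gives $Q(b_d>U)=\int_0^1v_\emptyset(t)\,dt$ for every $Q\in\cQ$.

Let $\beta_h$ be the largest score among the leaves extending $h$. I construct, backwards, a law for the subtree at $h$ given $R(h)$ that obeys Lemma \ref{lem:g} and satisfies $\Pr(\beta_h>t\mid R(h))=v_h(t)$ for all $t$. At a leaf, draw $Y(\ell)$ from its conditional law. At any other node, first draw $V(h)$. Next, draw the children's maxima $\beta_{(h,m)}$ by inserting one common uniform variable into their conditional quantile functions. Finally, draw each child's subtree from the law already constructed, conditional on its maximum. Each child retains its law, and the events $\{\beta_{(h,m)}>t\}$ are nested. Their union has conditional probability $\max_mv_{(h,m)}(t)$, which completes the step.

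At the root this yields $Q^\circ\in\cQ$ with $\E_{Q^\circ}\max_\ell b_\ell=\int_0^1v_\emptyset(t)\,dt$. Therefore
\[
Q\big(\cB\not\subseteq\{d\}\big)\le\E_Q\big|\cB\setminus\{d\}\big|=\sum_\ell\E[b_\ell]-Q(b_d>U)=\E_{Q^\circ}\Big[\sum_\ell b_\ell-\max_\ell b_\ell\Big],
\]
where I have used that $\E[b_\ell]$ is the same throughout $\cQ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For any policy, $|\E_QY(\sigma)-\E Y(d)|\le Q(\sigma\ne d)$, and $\E Y(d)$ does not depend on $Q$. This gives $w\le2\delta$.

For the lower bound, assume $\kappa>0$. Apply Lemma \ref{lem:score} with $\cS^+=\{\sigma\}$ and $\cS^-=\emptyset$. Writing $b=b^+$ and $n=\sum_\ell\E[b_\ell]$, we obtain
\[
L(Q):=L(Q,\{\sigma\},b)=1+n-2\E_Q[b_\sigma]\le w/\kappa\qquad\text{for all }Q\in\cQ .
\]
Take $d$ and $Q^\circ$ from Lemma \ref{lem:round}. If $\sigma\in\cB$ and $\cB\subseteq\{d\}$, then $\sigma=d$. Since $\max_\ell b_\ell\ge b_\sigma$,
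\[
Q(\sigma\ne d)\le\big(1-\E_Q[b_\sigma]\big)+\big(n-\E_{Q^\circ}[b_\sigma]\big)=\frac{L(Q)+L(Q^\circ)}2\le\frac w\kappa .
\]
This proves the lower bound and the criterion for identification.

To see that the constants are best possible, take $K=1$, no covariates, $\sigma=(1,M(0))$, and a binary $Y$ with mean $1/2$ in each cell, so that $\kappa=1$. In the example of Section \ref{sec:single}, $w=2p$, and Proposition \ref{prop:near} gives $\delta=p$. If instead $M(0)$ is uniform on $H$ values, then $\delta=1-1/H$ and $w\le1$, so $w/\delta\to1$ as $H\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:contrast}}

The two individual effects agree when the pair is reproduced, and they differ by at most $2$ otherwise. This gives the upper bound.

For the lower bound, assume $\kappa>0$ and put $\varepsilon=w/\kappa$. Let $\cS^+=\{\sigma_1\}\setminus\{\sigma_0\}$ and $\cS^-=\{\sigma_0\}\setminus\{\sigma_1\}$. Take $b^\pm$ from Lemma \ref{lem:score}, and then $\cB^\pm$ and $d^\pm$ from Lemma \ref{lem:round}, with a common $U$. Let $F$ be the event that $\cB^+\ne\cS^+$, $\cB^-\ne\cS^-$, $\cB^+\not\subseteq\{d^+\}$ or $\cB^-\not\subseteq\{d^-\}$.

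The expected size of the symmetric difference of $\cB^\pm$ and $\cS^\pm$ is $L(Q,\cS^\pm,b^\pm)$. So the first two events together have probability at most $\varepsilon$. Since $\cS^\pm$ has at most one element,
\[
\sum_\ell b^\pm_\ell-\max_\ell b^\pm_\ell\le\sum_\ell\big|\I(\ell\in\cS^\pm)-b^\pm_\ell\big| .
\]
By the two lemmas, each of the last two events therefore has probability at most $\varepsilon$. Hence $Q(F)\le3\varepsilon$ for all $Q\in\cQ$.

Let $I^\pm=\I(d^\pm\in\cB^\pm)$. Outside $F$, we have $I^+=I^-=\I(\sigma_1\ne\sigma_0)$, and $(d^+,d^-)=(\sigma_1,\sigma_0)$ when this common value is $1$. It remains to make the policies agree when it is $0$.

Suppose that $d^+$ and $d^-$ first choose different children at $h$. Put $r^\pm=Q(I^\pm=1\mid R(h),V(h),U)$ and $r=r^++r^-$. These quantities, and the law of $(h,R(h),V(h),U)$, do not depend on $Q$. Set $d_1=d^+$. Let $d_0$ follow the common route to $h$, and from there follow $d^-$ if $r\ge1$ and $d^+$ if $r<1$. If $d^+$ and $d^-$ never separate, let $d_0=d_1$. Then $d_0$ is a policy.

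Outside $F$, the pair $(d_1,d_0)$ fails only if a separation occurs and either $r\ge1$ with $I^+=I^-=0$, or $r<1$ with $I^+=I^-=1$. Given the information at $h$, the probability of this under any $Q$ is at most
\[
\tfrac12\min(r,2-r)\le r-\tfrac12r^2\le r^+(1-r^-)+r^-(1-r^+).
\]
Under $Q^*$ the two subtrees are conditionally independent, so the right side is the conditional probability under $Q^*$ that $I^+\ne I^-$. Its expectation over separations is at most $Q^*(F)\le3\varepsilon$. The total probability of failure is at most $6\varepsilon$. \qed

\section{Cross-world events (Theorem \ref{thm:event})}

The upper bound holds because $\E[\widehat G]$ is identified. For the lower bound, note that $\cQ$ is a polytope and that there are finitely many nonrandomized tests. By von Neumann's minimax theorem, it suffices to find, for each $Q\in\cQ$, a test whose error under $Q$ is at most $3w$.

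\paragraph{Step 1: removing a set of probability at most $3w$.}
Call two triples of arrays a \emph{trade} if, for every leaf $\ell$, they contain the same three values of $(R(\ell),Y(\ell))$, counted with multiplicity. An array may appear more than once in a triple. The trade is \emph{unbalanced} if the sums of $G$ over the two triples differ.

Start from the measure $Q$. While its support contains the first triple of an unbalanced trade, subtract the largest multiple $t_i$ of that triple's counting measure that leaves the measure nonnegative. Each step shrinks the support, so the process stops, at a support $\Omega$ with $Q(\Omega)\ge1-3\sum_it_i$.

Now return to $Q$. For each of these trades that raises the sum of $G$, replace $t_i$ times the first triple by $t_i$ times the second. Separately, do the same for the trades that lower it. Both resulting laws lie in $\cQ$ by Lemma \ref{lem:g}, and their means of $G$ differ by at least $\sum_it_i$. Hence $Q(\Omega)\ge1-3w$, and every trade whose first triple lies in $\Omega$ is balanced.

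\paragraph{Step 2: a test that is correct on $\Omega$.}
On arrival at $h$, let $\Omega'$ be the set of members of $\Omega$ that are consistent with the record. The test maintains the following property, which is trivial at the root:
\begin{quote}
($*$) For all $x,y\in\Omega'$, the array that equals $x$ on the subtree at $h$ and $y$ elsewhere has $G$-value $G(x)$.
\end{quote}
Observe $V(h)$ and restrict $\Omega'$ accordingly. If it is empty, proceed arbitrarily. If $h$ is a leaf, the array in ($*$) is $y$ itself. Then $G$ is constant on $\Omega'$, and the test announces its value.

Otherwise, for a set $J$ of children of $h$, let $x^Jy$ equal $x$ on the subtrees at $J$ and $y$ elsewhere. Put $f_{xy}(J)=G(x^Jy)-G(y)$. Members of $\Omega'$ share $R(h)$ and $V(h)$. So for $x,y,z\in\Omega'$ and disjoint $J,J'$, both of the following are trades:
\[
(x,y,z)\to(x^Jy,\ y^Jz,\ z^Jx),\qquad (x,y,y)\to(x^Jy,\ x^{J'}y,\ y^{J\cup J'}x).
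\]
Balance of the first gives $f_{xy}+f_{yz}+f_{zx}=0$, and in particular $f_{yx}=-f_{xy}$. Balance of the second then shows that $f_{xy}$ is additive in $J$. By ($*$), its total over all children is $G(x)-G(y)$. Its values lie in $\{0,1\}$ if $G(y)=0$, and in $\{-1,0\}$ if $G(y)=1$.

It follows that $f_{xy}\equiv0$ whenever $G(x)=G(y)$. If $G(x)=1$ and $G(y)=0$, exactly one child $c$ has $f_{xy}(\{c\})=1$. Any other such pair $x',y'$ gives the same child, since $f_{x'y'}=f_{x'x}+f_{xy}+f_{yy'}=f_{xy}$. Thus there is a child $c$ with $f_{xy}(\{c\})=G(x)-G(y)$ for all $x,y\in\Omega'$, and any child will do if $G$ is constant on $\Omega'$. This is property ($*$) at $c$, and the test moves there. \qed

\section{Prerequisites (Theorem \ref{thm:class} and Proposition \ref{prop:near})}

\subsection{Preliminaries}

\begin{lem}\label{lem:refusal}
In a system of prerequisites, a feasible history $h$ contains a refusal if and only if $h<h'$ for some feasible $h'$.
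\end{lem}

\begin{proof}
If $h<h'$, the first entry at which they differ is a refusal in $h$. Conversely, replace a refusal in $h$ by a nonzero value. Proceeding through the later entries, every transition that was open remains open, so the new history is feasible.
\end{proof}

\begin{lem}\label{lem:trunc}
Suppose that $\cE_1,\dots,\cE_k$ contain no history with a refusal, and let $\Pi$ be a well-defined family of subsets of $[k]$. Then $\sigma_k[\Pi]$ is a truncation of $N_{\le k}$. For $k\ge1$, its last entry is
\begin{equation}\label{eq:last}
N_k\,\I\big(\sigma_{k-1}[\Pi^+]=N_{<k}\big).
\end{equation}
Moreover, $\sigma_k[\Pi]$ is a function of $N_{\le k}$, is nondecreasing over well-defined $\Pi$, and is produced by a policy.
\end{lem}

\begin{proof}
A feasible $h<N_{\le k}$ has a refusal at the first entry where the two differ, and hence zeros afterwards. So every feasible $h\le N_{\le k}$ is a truncation.

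Now use induction on $k$, the case $k=0$ being immediate. The history $\sigma_{k-1}[\Pi^+]$ either equals $N_{<k}$ or contains a refusal, and in the latter case transition $k$ is closed. This gives \eqref{eq:last}, and so $\sigma_k[\Pi]\le N_{\le k}$. Dependence on $N_{\le k}$ alone and monotonicity in $\Pi$ follow from \eqref{eq:last}.

Finally, suppose that a policy has produced $\sigma_{k-1}[\Pi^-]$. If this history equals $N_{<k}$, the policy has seen $N_{\le k}$ and can compute \eqref{eq:last}. Otherwise the history contains a refusal, and the only feasible choice is $0$.
\end{proof}

I will also use two consequences of \eqref{eq:nest}. Adding a path $s$ to $\Pi$ can change only entry $\max(s\cup\{0\})$ of the trajectory. Further, as $\Pi$ runs through an admissible ordering, $\Pi^-$ and $\Pi^+$ each run through an admissible ordering for one stage fewer, and only one of them changes at each step.

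\subsection{Proof of Theorem \ref{thm:class}(i)}

Order the paths by $\sum_{j\in s}2^{j}$. If $\Pi$ is an initial segment at stage $k$, then $\Pi^-$ and $\Pi^+$ are initial segments at stage $k-1$, and they are well defined by induction. Either $\Pi^+$ is empty or $\Pi^-$ contains every subset of $[k-1]$. In the first case, $\sigma_{k-1}[\Pi^+]$ starts with a refusal, so the last entry of $\sigma_k[\Pi]$ is $0$. In the second case, $\sigma_{k-1}[\Pi^-]=N_{<k}$, and the last entry is $N_k$ or $0$ because $\sigma_{k-1}[\Pi^+]$ is a truncation of $N_{<k}$. Both results are feasible, so the ordering is admissible.

Now fix any admissible ordering. By Lemma \ref{lem:trunc}, all its trajectories are policies, so all its effects are identified. Fix an individual. Entry $k$ of the trajectory is nondecreasing from $0$ to $N_k$, so it changes once if $N_k\ne0$ and never otherwise. The trajectory is a truncation before and after this change, and no other entry moves. Hence the change takes it from $N^{(k-1)}$ to $N^{(k)}$.

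I claim that this change occurs when the path $S_k$ is added. For $k=0$ this is the definition. For $k\ge1$, restrict the ordering to subsets of $[k]$. By \eqref{eq:last}, the change occurs when $\sigma_{k-1}[\Pi^+]$ reaches $N_{<k}$. That history moves through truncations one entry at a time, so its final move is in the last nonzero entry $j$ of $N_{<k}$. By induction, this happens when $S_j$ enters $\Pi^+$, that is, when $S_j\cup\{k\}=S_k$ enters $\Pi$. Taking expectations gives \eqref{eq:lambda}. \qed

\subsection{Proof of Theorem \ref{thm:class}(ii)}

Let $k\ge1$ be the first stage at which some $g\in\cE_k$ contains a refusal. Lemma \ref{lem:trunc} applies up to stage $k-1$. By Lemma \ref{lem:refusal}, $g<h$ for some feasible $h$. Since $h$ is nonzero, it starts with $1$, and positivity gives the event $C=\{N_{<k}=h\}$ positive probability.

Fix an admissible ordering. At each step, let $\rho$ be the first $k$ entries of $\sigma[\Pi]$, and let $\tau$ be the history at which its next entry evaluates $M_k$. On $C$, both are nonrandom truncations of $h$. Each step changes at most one entry of the pair $(\rho,\tau)$.

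The history $\tau$ starts at zero and ends at $h$. Just before it reaches $h$, it is the largest proper truncation of $h$, which is at least $g$. Hence $\tau\in\cE_k$ both before and after this step, while $\rho$ stays fixed. For one of these two families $\Pi$, we therefore have
\begin{equation}\label{eq:conflict}
\tau\in\cE_k\quad\text{and}\quad\tau\ne\rho\qquad\text{on }C .
\end{equation}
Write $\sigma=\sigma[\Pi]$ for this family. The mean at the start of the ordering, $\E[Y(N')]$, is identified. It thus suffices to show that $\E[Y(\sigma)]$ is not.

\paragraph{Sequential ignorability.}
On $C$, a policy can match $\sigma$ only if its choice at $\rho$ equals $M_k(\tau)$. Under $Q^*$, condition on $U$, on the values at all histories shorter than $k$, on $V(\rho)$, and on $Z_k(\tau)$. This fixes $C$ and the policy's choice. It leaves $M_k(\tau)$ with the probabilities $e(m)=P(M_k=m\mid\overline Z_k,\overline M_{k-1}=\tau)$, evaluated at the covariates along $\tau$. Since $\tau\in\cE_k$, positivity gives $\max_me(m)<1$ almost surely. Consequently,
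\[
\delta(\sigma)\ge\E_{Q^*}\big[\I(C)\{1-\max_me(m)\}\big]>0,
\]
and Theorem \ref{thm:main} gives $w(\sigma)>0$.

\paragraph{Independent errors.}
Let the only covariate be $Z_k\in\{-1,1\}$, with mean zero at every history. Give each variable its own independent error. For $j\ne k$, let $M_j$ be uniform when open. When transition $k$ is open, let $M_k$ be nonzero with probability $(2+Z_k)/4$, its nonzero values being equally likely. Let $Y$ be binary with mean $1/2+Z_k\,\I(M_k\ne0)/4$.

In one model, let the potential values of $Z_k$ be independent across histories. In a second, let them all be equal. Both models have independent errors, and they have the same observed law. The histories $\rho$ and $\tau$ depend only on the errors of earlier transitions, so in either model
\[
\E[Y(\sigma)]=\tfrac12+\tfrac1{16}\,\E\big[\I(\tau\in\cE_k)\,Z_k(\rho)\,Z_k(\tau)\big].
\]
The two values differ by $\Pr(\tau\in\cE_k,\ \tau\ne\rho)/16$, which is positive by \eqref{eq:conflict}. \qed

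\subsection{Proof of Proposition \ref{prop:near}}

By Lemma \ref{lem:g}, the law of $N'_{>k}$ given $V(\emptyset)=(X,A)$ is the observed law of $(M_{k+1},\dots,M_K)$ given $X$ and $A=0$. Consider the policy that assigns treatment, follows the natural choices through stage $k$, and then assigns a mode of this law. It has the stated mismatch under every $Q\in\cQ$.

Conversely, a policy can match $\sigma^{(k)}$ only by assigning treatment. Its later choices then depend only on $V(\emptyset)$, $U$ and the treated subtree. Under $Q^*$, these are independent of $N'_{>k}$ given $X$. The probability of a match given $X$ is therefore at most the modal probability. \qed

\end{document}
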